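# Constructing a Maximal Pareto Front Approximation of Almost Linear Size for up to Five Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** A method is given for interpolating between $m$ Pareto optimal outcomes of a problem with a fixed number $k$ of objectives. The result is an inherently nondominated polyhedral complex that is maximal in a prescribed box: no further vector of the box can be added to it. Vertices other than the given outcomes are allowed, which maximality in general requires. For four and five objectives, both the number of polytopes and the number of arithmetic operations are at most $m\cdot2^{O(\sqrt{\log m})}=m^{1+o(1)}$. No convexity, smoothness or bound on the trade-offs is assumed. For six or more objectives, $\Omega(m^{3/2}/\log^8m)$ polytopes can be necessary. Thus almost linear size can be guaranteed exactly when $k\le5$.

**Keywords** Multiobjective Optimization · Pareto Optimality · Inherent Nondominance · Interpolation · Scarf Complex

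## 1 Introduction

When each outcome of a multiobjective optimization problem requires a long simulation, an interactive method is best applied to a surrogate built from outcomes computed in advance. The surrogate should not offer the decision maker two vectors of which one dominates the other. It should have no gaps caused merely by its construction. It should also be small, since the usual mixed integer formulation has one binary variable for each polytope.

Hartikainen *et al.* (2011) formalized the first requirement as inherent nondominance. Their main result (Theorem 8) starts from a Delaunay triangulation of $m$ known outcomes in $\mathbb R^k$. It yields an inherently nondominated subcomplex to which no further polytope of the triangulation can be added. The triangulation has $O(m^{\lceil k/2\rceil})$ polytopes, and the authors report $O(m^k)$ optimization problems for comparing them. Because maximality holds only within the triangulation, gaps may remain (see Example 1).

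That construction underlies the PAINT method (Hartikainen *et al.*, 2012). Related interpolation methods are given in (Hartikainen and Lovison, 2015; Bhattacharjee *et al.*, 2017). Hartikainen *et al.* (2019) attach slightly widened cones to the PAINT approximation in order to navigate across its gaps. Nowak and Küfer (2020) triangulate a projection of the outcomes in time $O(m^{\lfloor k/2\rfloor})$ for $k\ge4$, but do not guarantee nondominance.

A surface without gaps is also provided by the boundary of the region dominated by the known outcomes. Its worst-case complexity is $\Theta(m^{\lfloor k/2\rfloor})$ (see e.g., (Kaplan *et al.*, 2008; Klamroth *et al.*, 2015)). This is linear for three objectives (Dächert and Klamroth, 2015) and quadratic for four and five. To our knowledge, no subquadratic construction of a nondominated surface without gaps has been available for $k\ge4$.

We replace maximality within a triangulation by maximality among all vectors of a box containing the known outcomes. For fixed $k$, we prove the following.

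- For $k=4,5$, such an approximation with at most $m\cdot2^{O(\sqrt{\log m})}$ polytopes always exists. It can be computed within the same bound on the number of arithmetic operations (Theorem 3). The size bounds for the Delaunay construction are $O(m^2)$ and $O(m^3)$, respectively.
- For $k\ge6$, some sets of outcomes force every such approximation to have $\Omega(m^{3/2}/\log^8m)$ polytopes, whatever their shapes (Theorem 4).

For completeness, we also derive from known facts a construction of size $O(m^{\lfloor k/2\rfloor})$ for every $k$ (Corollary 1). All these complexes use new vertices. The results concern maximality, size and running time, and we claim no improvement in the distance to the actual Pareto front.

The idea of the construction is to enlarge the dominated region by carefully chosen orthants that cover its complicated parts. Section 2 fixes the notation and Section 3 collects the geometric background. Section 4 turns a union of orthants into an inherently nondominated complex, and Section 5 selects the orthants. Examples follow in Section 6, the lower bound in Section 7 and closing remarks in Section 8.

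## 2 Notation and Definitions

We minimize $k\ge2$ objectives. For vectors, $x\leqq y$ and $x<y$ mean that the weak or the strict inequality, respectively, holds in every coordinate. The vector $x$ *dominates* $y$ if $x\leqq y$ and $x\ne y$. We write $\mathbf 1=(1,\dots,1)$, use $\vee$ for the coordinatewise maximum, and denote by $x_I$ the restriction of $x$ to a set $I$ of coordinates.

A *complex* is a finite collection of convex polytopes that is closed under taking faces and in which any two members meet in a common face. Its *body* is the union of its members, and its *size* is their number. The following notions are those of Hartikainen *et al.* (2011).

**Definition 1** A set is *inherently nondominated* if none of its vectors dominates another.

Throughout, $P\subset\mathbb R^k$ is an inherently nondominated set of $m\ge2$ vectors, the known Pareto optimal outcomes. The set $B$ is a compact axis-parallel box containing $P$.

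**Definition 2** A complex $\mathcal K$ is a *$B$-maximal inherently nondominated Pareto front approximation*, or briefly a *$B$-maximal approximation*, if

1. $\{p\}\in\mathcal K$ for all $p\in P$,
2. $\operatorname{body}(\mathcal K)$ is an inherently nondominated subset of $B$, and
3. $\operatorname{body}(\mathcal K)\cup\{z\}$ is not inherently nondominated for any $z\in B\setminus\operatorname{body}(\mathcal K)$.

Since $\operatorname{conv}(P)\subset B$, such a body cannot be enlarged by any polytope of a Delaunay triangulation of $P$ either.

Implied constants depend only on $k$. An *operation* is an arithmetic operation, comparison or memory access in the real RAM model.

## 3 Background on Unions of Orthants and Scarf Complexes

A finite set $V\subset\mathbb R^k$ is *generic* if no two of its vectors agree in any coordinate. Put $U(V)=V+\mathbb R^k_+$. The boundary of $U(V)$ consists of those $x\in U(V)$ for which no $v\in V$ satisfies $v<x$.

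Choose $M$ with $V\subset(-M,M)^k$. Let $s^i$ have $i$th coordinate $M$ and all other coordinates $-M$. Let $V^*$ consist of $s^1,\dots,s^k$ and the nondominated vectors of $V$.

**Definition 3** The *Scarf complex* $\Sigma(V)$ of a nonempty generic set $V$ consists of the sets $\sigma\subset V^*$ for which no $v\in V^*$ satisfies $v<\bigvee\sigma$. Distinct vectors $u,u'\in V$ are *neighbors* if $\{u,u'\}\in\Sigma(V)$.

This abstract complex depends only on the order of the vectors in each coordinate. The next result is due to Scarf (1973). See also (Bayer *et al.*, 1998) and (Felsner and Kappes, 2006, Theorem 1).

**Proposition 1** *The complex $\Sigma(V)$ is isomorphic to the boundary complex of a $k$-dimensional simplicial polytope with one facet removed.*

We also use the upper bound theorem (McMullen, 1970), the Dehn–Sommerville equations and Balinski's theorem (see (Grünbaum, 1967)).

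**Proposition 2** *A $k$-dimensional simplicial polytope with $f_0$ vertices and $f_1$ edges has $O(f_0^{\lfloor k/2\rfloor})$ faces. It has $f_1-f_0$ facets if $k=4$, and $2f_1-6f_0+12$ facets if $k=5$. The adjacency graph of its facets stays connected when one facet is removed.*

Consequently,

$$|\Sigma(V)|=O(|V|+\text{the number of pairs of neighbors})\qquad\text{for }k=4,5.\tag{1}$$

For computation we use range trees (Bentley, 1980).

**Proposition 3** *A set of $N$ vectors in $\mathbb R^k$ can be preprocessed with $N\log^{O(1)}N$ operations so that the following query takes $\log^{O(1)}N$ operations: among the vectors in a given product of intervals, find one minimizing or maximizing a given coordinate, or report that there is none.*

**Lemma 1** *The complex $\Sigma(V)$ can be listed with $(|V|+|\Sigma(V)|)\log^{O(1)}(|V|+2)$ operations.*

*Proof* We use Scarf's pivoting step. First find $V^*$ by Proposition 3. Each member $v$ of a facet $\sigma$ agrees with $\bigvee\sigma$ in exactly one coordinate $j$. It has the smallest $j$th coordinate among the vectors of $V^*$ that lie strictly below $\bigvee(\sigma\setminus\{v\})$ in all other coordinates. Thus $O(1)$ queries find and verify the facets containing a given set of $k-1$ vectors. Starting from $\{s^2,\dots,s^k\}$, we reach all facets by Propositions 1 and 2. □

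The following triangulation is that of Madden and McGuire (2015). We include a proof of the version that we need.

**Lemma 2** *Consider the chains $\sigma_0\subsetneq\dots\subsetneq\sigma_a$ in $\Sigma(V)$ with $\sigma_0\cap V\ne\emptyset$. The polytopes $\operatorname{conv}(\bigvee\sigma_0,\dots,\bigvee\sigma_a)$ form a simplicial complex whose body coincides with the boundary of $U(V)$ inside $(-M,M)^k$. On each of these simplices some coordinate is constant.*

*Proof* Let $F$ be the set of $x\in U(V)$ for which no $v\in V^*$ satisfies $v<x$. Inside the cube, this is the boundary of $U(V)$. For $x\in F$, put $\tau(x)=\{v\in V^*:v\leqq x\}\in\Sigma(V)$. Every member of $\tau(x)$ agrees with $x$ in some coordinate, and no two agree with it in the same coordinate. Hence $\tau(\bigvee\sigma)=\sigma$ whenever $\sigma\in\Sigma(V)$ meets $V$.

Let $x$ be a convex combination of $\bigvee\sigma_0,\dots,\bigvee\sigma_a$ with positive weights. Then $\bigvee\sigma_0\leqq x\leqq\bigvee\sigma_a$, so $x\in F$ and $\sigma_0\subset\tau(x)\subset\sigma_a$. If $v\in\sigma_a\setminus\sigma_0$ agrees with $\bigvee\sigma_a$ in coordinate $i$, then $(\bigvee\sigma_0)_i<v_i$ and therefore $x_i<v_i$. Thus $\tau(x)=\sigma_0$.

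If $a>0$, write $x=\lambda\bigvee\sigma_0+(1-\lambda)x'$, where $x'$ combines the remaining vertices. By what we just proved, $x'$ is the first point on the ray from $\bigvee\sigma_0$ through $x$ at which $\tau$ changes. By induction, $x$ determines the chain and the weights. The polytopes are therefore simplices that meet in common faces.

Conversely, let $x\in F$ and suppose that $d=x-\bigvee\tau(x)\neq0$. Choose $i$ with $d_i>0$. Then $s^i\notin\tau(x)$, but $s^i\leqq x+td$ for large $t$. Let $x'$ be the first point of this ray that lies weakly above a vector of $V^*\setminus\tau(x)$. Every such vector agrees with $x'$ in some coordinate. So does every member of $\tau(x)$, since $d$ vanishes where that member agrees with $x$. Hence $x'\in F$ and $\tau(x')\supsetneq\tau(x)$. Downward induction on $|\tau(x)|$ shows that the simplices cover $F$.

Finally, a coordinate in which a member of $\sigma_0$ agrees with $\bigvee\sigma_a$ is constant on the simplex. □

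## 4 From Unions of Orthants to Inherently Nondominated Complexes

The boundary of $U(V)$ contains segments parallel to the axes, so it is not inherently nondominated. The customary remedy is to widen the ordering cone slightly (Wierzbicki, 1986; Hartikainen *et al.*, 2019). Define

$$Az=z+\delta\Big(\sum_{j=1}^k\delta^jz_j\Big)\mathbf 1 .$$

For $\delta>0$, the matrix $A$ is invertible and has positive entries. For small $\delta$, it preserves all strict coordinate inequalities within $P$ and breaks all ties lexicographically. A suitable $\delta$ is obtained from the smallest and largest nonzero coordinate differences in $P$. Then $AP$ is generic and inherently nondominated.

For $p\in P$, let $r(p)_l=2a+1$ if $(Ap)_l$ is the $a$th smallest $l$th coordinate in $AP$. Put $\bar P=r(P)$. This is a generic, inherently nondominated subset of $\{3,5,\dots,2m+1\}^k$.

**Definition 4** A finite generic set $V$ *supports* $\bar P$ if $p\in U(V)$ and $p-\frac12\mathbf 1\notin U(V)$ for all $p\in\bar P$.

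**Theorem 1** *If $V$ supports $\bar P$, then there is a $B$-maximal approximation of size $O(|\Sigma(V)|)$. It can be computed from $V$ with $N\log^{O(1)}N$ operations, where $N=m+|V|+|\Sigma(V)|$.*

*Proof* For $p\in P$, the segment from $r(p)-\frac12\mathbf 1$ to $r(p)$ meets the boundary of $U(V)$ at a point $q(p)$. These points are ordered in each coordinate in the same way as the vectors $Ap$. Hence there are increasing piecewise linear bijections $\varphi_l$ of $\mathbb R$ with $\varphi_l(q(p)_l)=(Ap)_l$ for all $p$. Applying them to the coordinates of $V$ gives a generic set $W$ with $\Sigma(W)\cong\Sigma(V)$. The boundary of $U(W)$ contains $AP$.

Apply Lemma 2 to $W$, with $M$ so large that the open cube contains $AB$. This gives $O(|\Sigma(V)|)$ simplices. Each contains at most one point of $AP$, because $AP$ is generic. Stellar subdivision at these points therefore makes them vertices and increases the size by at most a constant factor. Apply $A^{-1}$ and intersect all simplices with all faces of $B$. The result is a complex $\mathcal K$ of size $O(|\Sigma(V)|)$ that contains each $\{p\}$ and satisfies

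$$\operatorname{body}(\mathcal K)=\{z\in B:Az\text{ lies on the boundary of }U(W)\}.$$

If a vector $z$ of the body dominates $z'$, then $Az<Az'$. Thus $Az'$ is interior to $U(W)$, and $z'$ is not in the body.

For maximality, let $b^-$ and $b^+$ be the least and the greatest vector of $B$. Since $Ab^-\leqq Ap\leqq Ab^+$ for $p\in P$, the vector $Ab^-$ is not interior to $U(W)$, while $Ab^+\in U(W)$. Let $z\in B\setminus\operatorname{body}(\mathcal K)$. If $Az$ is interior to $U(W)$, the segment from $b^-$ to $z$ meets the body in a vector dominating $z$. Otherwise, the segment from $z$ to $b^+$ meets it in a vector dominated by $z$.

Each $q(p)$ agrees in some coordinate with a vector of $V$, so it can be found by binary searches and Proposition 3. Lemma 1 gives the remaining bound on the operations. □

Taking $V=\bar P$ and using Propositions 1 and 2, we obtain a general bound.

**Corollary 1** *For every fixed $k$, a $B$-maximal approximation of size $O(m^{\lfloor k/2\rfloor})$ can be computed with $m^{\lfloor k/2\rfloor}\log^{O(1)}m$ operations.*

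## 5 The Construction for Four and Five Objectives

In this section, $k\in\{4,5\}$ and $m$ exceeds a sufficiently large constant. Smaller $m$ are covered by Corollary 1. By (1) and Theorem 1, we need a small supporting set with few pairs of neighbors.

Of two neighbors, one exceeds the other in at most two coordinates. We therefore consider pairs of coordinates $I=\{i,j\}$. The complement of $I$ is always denoted by $J$, so that $|J|\le3$. We write $z=(c,g)$ if $z_I=c$ and $z_J=g$.

### 5.1 The Clearance of a Vector

An added vector must not lie below a point of $\bar P$ by an appreciable amount. It must also leave room for vectors added later. We measure this room with a slightly widened cone. Put

$$n=2m+1,\qquad\rho=4m^{-2},\qquad\varepsilon=m^{-3},\qquad\eta=m^{-4}.$$

Let $\bar P^+$ consist of $\bar P$ and $k$ auxiliary points. The $l$th auxiliary point has $l$th coordinate $1$ and all other coordinates $n+2$. All coordinates in $\bar P^+$ are odd. For $v\in\mathbb R^k$ and $p\in\bar P^+$, define

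$$a(v,p)=\max_l(v_l-p_l),\qquad b(v,p)=\max_l(p_l-v_l).$$

Let $\operatorname{lead}(v,p)$ be the first coordinate attaining the maximum in $a(v,p)$.

**Definition 5** The *clearance* of $v$ is $\kappa(v)=\min_{p\in\bar P^+}\big(a(v,p)-\varepsilon b(v,p)\big)$.

The clearance is nondecreasing in each coordinate and is $(1+\varepsilon)$-Lipschitz in the maximum norm.

Every coordinate constructed below is within $\rho$ of a nonnegative integer. We write $\langle\cdot\rangle$ for rounding to the nearest integer, coordinatewise for vectors. A point $p\in\bar P^+$ is an *owner* of $v$ if $p_l=\langle v_l\rangle$ for some $l$. A vector $v\leqq n\mathbf 1$ has at most $k$ owners.

**Lemma 3** *Let each coordinate of $v$ be within $\rho$ of a nonnegative integer, and let $p\in\bar P^+$.*

1. *If $\langle v_l\rangle>p_l$ for some $l$, then $a(v,p)-\varepsilon b(v,p)>0$.*
2. *If $\kappa(v)\ge-\varepsilon/4$, then $a(v,p)>-1/2$. In particular, $\langle v_l\rangle\ge p_l$ for $l=\operatorname{lead}(v,p)$.*

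*Proof* In the first case, $a(v,p)\ge1/2$ and $b(v,p)\le3m$. In the second, $b(v,p)\ge-a(v,p)$ gives $(1+\varepsilon)a(v,p)\ge-\varepsilon/4$. □

### 5.2 Rules for Adding Vectors

We construct sets $V_0,V_1,\dots$, called *generations*, and let $V$ be their union. Each generation is selected from a list of candidates. When a candidate is accepted, every coordinate is decreased by a positive amount smaller than $\eta/4$. The amounts are chosen so that all vectors accepted so far form a generic set.

Put $h=\lceil\sqrt{\log_2(n+1)}\rceil$ and $\Lambda=2^h$. A *$\Lambda$-adic interval* is an interval $[q\Lambda^d,(q+1)\Lambda^d)\subset[0,\Lambda^h)$ with integers $q,d\ge0$. If $d>0$, it is the union of $\Lambda$ such intervals of length $\Lambda^{d-1}$, its *children*. A *standard interval* is a union of consecutive children of one $\Lambda$-adic interval whose left endpoint is even. A *standard rectangle* is a product of two standard intervals.

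Given $I$ and a standard rectangle, let $X$ be the set of $p\in\bar P$ with $p_I$ in the rectangle. A *corner* of $X$ is a minimal vector $w\in\{0,2,4,\dots\}^J$ with the property that every $p\in X$ satisfies $p_l<w_l$ for some $l\in J$. The empty set has the single corner $0$.

The candidates for $V_0$ are given by two rules.

**(A1)** Every $p\in\bar P$ is a candidate.

**(A2)** Take a pair $I$, a standard rectangle with lower left vertex $c$ and $X\ne\emptyset$, a corner $w$ of $X$, and $l\in J$. Put $z=(c,w)$. Among the points of $\bar P^+$ that exceed $z$ in all coordinates other than $l$, take a point $p$ with the largest $p_l$, if there is one. Replacing $z_l$ by
$$p_l+\varepsilon\max_{e\ne l}(p_e-z_e)$$
gives a candidate.

A candidate $y$ is accepted into $V_0$ if $y\leqq n\mathbf 1$ and $\kappa(y)\ge0$.

Now put $L=1+\lceil\log_2|V_0|\rceil$ and $\beta=80\cdot11^3L^3$. Suppose that $V_t$ has been constructed and $|V_t|\le|V_0|$. Fix $I=\{i,j\}$ and rank $V_t$ in each coordinate of $J$, starting from zero. A *canonical subset* consists of all vectors whose ranks lie in a given product of dyadic intervals $[q2^d,(q+1)2^d)\subset[0,2^{L-1})$. Each vector belongs to at most $L^3$ canonical subsets. Each set of the form $\{v\in V_t:v_J<x_J\}$ is a disjoint union of at most $L^3$ of them.

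The *staircase* of a canonical subset $S$ consists of those $v\in S$ for which no $v'\in S$ satisfies $v'_I<v_I$. Order it by increasing $i$th coordinate, so that the $j$th coordinate decreases. Cut it into *blocks* of $\beta$ consecutive vectors, leaving fewer than $\beta$ vectors unused. The *seed* of a block is $(c,g)$, where

- $c$ is the coordinatewise minimum of $v_I$ over the block, and
- $g$ is the coordinatewise maximum of $v_J$ over all of $S$.

For each pair $I$ and each seed $(c,g)$, two rules give the candidates for $V_{t+1}$.

**(B1)** A vector $y$ is a candidate if $y_I=c$ and, for each $l\in J$, the coordinate $y_l$ equals either $g_l$ or $p_l+\varepsilon(p_e-c_e)$ for some owner $p$ of the seed and some $e\in I$.

**(B2)** Take a vector from (B1) and one $l\in J$. Replace its $l$th coordinate by the least even integer in $[0,n]$ that makes the clearance at least $-(t+\frac32)\eta$, if there is one. The result is a candidate.

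A candidate $y$ is accepted into $V_{t+1}$ if $y\leqq n\mathbf 1$ and $\kappa(y)\ge-(t+\frac32)\eta$.

**Lemma 4** *We have $|V|=O(mh^2\Lambda^4)$, and $V_t=\emptyset$ for $t\ge L$. Every $v\in V_t$ satisfies*

$$\kappa(v)\ge-(t+1)\eta\ge-\varepsilon/4,\tag{2}$$

*and each of its coordinates is within $\rho$ of an integer in $[1,n]$. The set $V$ supports $\bar P$ and can be computed with $m\Lambda^4\log^{O(1)}m$ operations.*

*Proof* Let $w$ be a corner of $X\ne\emptyset$. By minimality, each $w_l$ is either $0$ or equals $p_l+1$ for some $p\in X$ that exceeds $w$ in the other coordinates of $J$. Take the vector $-p_J$ in the second case and $s^l$ in the first. These vectors form a facet of the Scarf complex of $\{-p_J:p\in X\}$, and this facet determines $w$. Since $|J|\le3$, there are $O(|X|)$ corners by Propositions 1 and 2. For each $I$, a point lies in at most $h^2\Lambda^4$ standard rectangles. Hence $|V_0|=O(mh^2\Lambda^4)$ and $L=O(\log m)$.

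Generation $t$ has at most $10L^3|V_t|/\beta$ seeds, and each gives at most $4\cdot11^3$ candidates. Thus $|V_{t+1}|\le|V_t|/2$, which proves the first two assertions.

The decrease after acceptance reduces the clearance by at most $\eta/2$. This gives (2) for large $m$.

Each coordinate of a candidate is either inherited from the preceding generation or within $3m\varepsilon$ of a nonnegative integer. The distance from an integer therefore never exceeds $3m\varepsilon+L\eta\le\rho$. Lemma 3(2), applied to the auxiliary points, gives $\langle v\rangle\geqq\mathbf 1$. Applied to $p\in\bar P$, it gives $p-\frac12\mathbf 1\notin U(V)$. The candidates in (A1) have clearance zero and are accepted, so $\bar P\subset U(V)$.

It remains to count operations. The sets $X$, the canonical subsets and the staircases are found by sorting, and the corners by Lemma 1. Rule (A2) needs one range query per candidate. To test the clearance of a candidate $y\leqq n\mathbf 1$, first query whether some $p\in\bar P^+$ satisfies $p>\langle y\rangle$. If so, the test fails. If not, only the owners of $y$ need to be checked, by Lemma 3(1). Rule (B2) is carried out by binary search. □

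### 5.3 Counting the Neighbors

We first show that a long monotone sequence contains a well separated part.

**Lemma 5** *Let $D=20\cdot120^{2h}$. Consider a sequence of $D$ integer points in $[0,\Lambda^h)^2$ that is nondecreasing in coordinate $i$ and nonincreasing in coordinate $j$. There are $\Lambda$-adic intervals $Q_i,Q_j$ and $20$ terms of the sequence in $Q_i\times Q_j$ such that each $e\in\{i,j\}$ is of one of two kinds:*

- *$e$ is* tied*, meaning that $Q_e$ has length one;*
- *$e$ is* spread*, meaning that the children of $Q_e$ containing the $e$th coordinates of these terms have indices differing pairwise by at least three.*

*Proof* Start with $Q_i=Q_j=[0,\Lambda^h)$. Select the first remaining term. Discard it together with every later term whose child index differs from that of the selected term by at most two in some coordinate that is not tied. Repeat until $20$ terms are selected or none remain.

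If fewer than $20$ are selected and some coordinate is not tied, then all terms lie in at most $120$ strips. Each strip is obtained by replacing $Q_i$ or $Q_j$ by a child. Restart in a strip containing the most terms. There can be at most $2h$ restarts, so at least $20$ terms are always available. If both coordinates become tied, any $20$ terms will do. □

The next lemma is the central step. It shows that a long staircase of neighbors would be partly covered by a vector from one of the rules.

**Lemma 6** *Let $u\in V$ and $I=\{i,j\}$. Let $S$ be a canonical subset of $V_t$ with $v_J<u_J$ for all $v\in S$. Then the neighbors $v\in S$ of $u$ with $v_I>u_I$ lie on the staircase of $S$ and meet fewer than $D$ blocks.*

*Proof* If $v$ is such a neighbor and $v'\in S$ satisfies $v'_I<v_I$, then $v'<v\vee u$, which is impossible. So these neighbors lie on the staircase. Suppose that they meet $D$ blocks. Choose one neighbor from each of these blocks and apply Lemma 5 to their rounded $I$-coordinates. Split the resulting $20$ vectors into four groups of five consecutive vectors.

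*Step 1: Two lower left vertices for each group.* Consider a group $v^1,\dots,v^5$, and let $(c,g)$ be the seed of the block containing $v^3$. Then
$$v^2_i<c_i\le v^3_i,\qquad v^4_j<c_j\le v^3_j,\qquad g<u_J.$$

We define a second vector $c'$. If $e\in I$ is tied, put $c'_e=c_e$. If $i$ is spread, two consecutive endpoints of children of $Q_i$ lie strictly between $\langle v^1_i\rangle$ and $\langle v^2_i\rangle$. At least one of them is even, and we take it as $c'_i$. If $j$ is spread, choose $c'_j$ in the same way between $\langle v^5_j\rangle$ and $\langle v^4_j\rangle$. Then

$$u_I<c'\leqq c,\qquad v^1_i<c'_i,\qquad v^5_j<c'_j,\qquad c'_e\ge\langle u_e\rangle+1\ \text{ for spread }e.\tag{3}$$

Put $z=(c',g)$. Since $c'_e$ is even for spread $e$, every owner of $z$ is an owner of the seed.

Say that the group *traps* $p\in\bar P^+$ if
$$p_I\geqq\langle c'\rangle,\qquad\operatorname{lead}(v^1,p)=j,\qquad\operatorname{lead}(v^5,p)=i.$$
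By Lemma 3(2), a trapped point satisfies

$$\langle c'_i\rangle\le p_i\le\langle v^5_i\rangle,\qquad\langle c'_j\rangle\le p_j\le\langle v^1_j\rangle.\tag{4}$$

In particular, it is not auxiliary.

*Step 2: The choice of a group.* We choose a group and a vector $w\in\{0,2,\dots\}^J$ so that

$$w<\langle u_J\rangle,\quad\text{and every trapped }p\text{ satisfies }p_l<w_l\text{ for some }l\in J.\tag{5}$$

Suppose first that some $e\in I$ is tied. By (4), a trapped point must have $p_e$ equal to the single integer in $Q_e$. There is at most one such point $p$. Along the staircase, $v_i-p_i$ increases and $v_j-p_j$ decreases. Once the lead against $p$ is $i$, it is therefore never again $j$. Hence at most one group traps $p$. Choose a group that traps nothing and put $w=0$.

Suppose next that both coordinates are spread. For each group, take the standard rectangle with lower left vertex $c'$ whose sides end with the children containing $\langle v^5_i\rangle$ and $\langle v^1_j\rangle$. The four rectangles are disjoint. At most three points $p\in\bar P$ satisfy $p_l\in\{\langle u_l\rangle-1,\langle u_l\rangle\}$ for some $l\in J$. Choose a group whose set $X$ contains none of these points. By (4), $X$ contains every point trapped by this group.

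For $p\in X$, we have $p_I>\langle u_I\rangle$ by (3). Lemma 3(2) then gives $p_l\le\langle u_l\rangle$ for some $l\in J$, and our choice of group gives $p_l\le\langle u_l\rangle-2$. Let $w^0_l$ be the largest even integer smaller than $\langle u_l\rangle$. Every $p\in X$ thus satisfies $p_l<w^0_l$ for some $l\in J$. Any corner $w\leqq w^0$ of $X$ satisfies (5).

*Step 3: Two vectors below $v^3\vee u$.* Let $\gamma\in\{c,c'\}$. For $l\in J$, let $g_l(\gamma)$ be the maximum of $g_l$ and all numbers
$$p_l+\varepsilon(p_e-\gamma_e),$$
where $e$ is spread and $p$ is an owner of $z$ with $\operatorname{lead}(u,p)=l$. The integer $\langle g_l(\gamma)\rangle$ does not depend on $\gamma$. Call $l$ *raised* if $w_l>\langle g_l(\gamma)\rangle$. Define $y=y(\gamma)$ by

$$y_I=\gamma,\qquad y_l=\begin{cases}w_l&\text{if }l\in J\text{ is raised},\\ g_l(\gamma)&\text{if }l\in J\text{ is not raised}.\end{cases}$$

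Let $p\in\bar P^+$ and $l=\operatorname{lead}(u,p)$. For spread $e$, (2) and (3) give
$$u_l-p_l\ge\varepsilon(p_e-u_e)-\varepsilon/4\ge\varepsilon(p_e-\gamma_e).$$
Together with (5), this shows that

$$z\leqq y\leqq v^3\vee u.\tag{6}$$

Moreover,

$$a(y,p)\ge\varepsilon(p_e-y_e)\quad\text{for every owner }p\text{ of }z\text{ and every spread }e.\tag{7}$$

Indeed, if $l=\operatorname{lead}(u,p)$ lies in $J$, this holds because $y_l\ge g_l(\gamma)$. If $l\in I$, it holds because $y_l>u_l$.

*Step 4: The clearance of $y$.* Let $p\in\bar P^+$. By Lemma 3(1), we need only consider $p\geqq\langle y\rangle$. Since $\langle y_J\rangle\geqq w$, such a point is not trapped, by (5). As $p_I\geqq\langle c'\rangle$, it follows that $\operatorname{lead}(v^1,p)\ne j$ or $\operatorname{lead}(v^5,p)\ne i$.

By (3) and the definition of $g$, there is therefore a vector $v\in\{v^1,v^5\}$ such that $v_l\le z_l$ for $l=\operatorname{lead}(v,p)$. Lemma 3(2) yields
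$$p_l\le\langle v_l\rangle\le\langle z_l\rangle\le\langle y_l\rangle\le p_l.$$
Thus $p$ is an owner of $z$. Since $p_l$ is odd, the coordinate $l$ is neither spread nor raised. Also $a(y,p)\ge v_l-p_l=a(v,p)$, so (2) gives

$$a(y,p)-\varepsilon(p_e-y_e)\ge\varepsilon(y_e-v_e)-(t+1)\eta\qquad\text{for all }e.\tag{8}$$

If $e$ is tied or belongs to $J$, then $y_e-v_e\ge-2\rho$. We use (8) for these coordinates and (7) for the spread ones. Since $2\rho\varepsilon\le\eta/2$, we conclude that

$$\kappa(y)\ge-(t+\tfrac32)\eta.\tag{9}$$

More is true if at least two coordinates are raised and $\gamma=c'$. In this case $w\ne0$, so both $i$ and $j$ are spread. Since $|J|\le3$, every coordinate other than $l$ is spread or raised. The maximum in $b(y,p)$ is not attained at $l$, because $p_l-y_l\le\rho$ and $p_i-y_i\ge1$. For raised $e$, we have $y_e-v_e\ge1/2$, so the right-hand side of (8) is positive. Together with (7), this proves that

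$$\kappa(y(c'))\ge0\quad\text{if at least two coordinates are raised}.\tag{10}$$

*Step 5: An accepted candidate below $v^3\vee u$.* Suppose that at most one coordinate is raised. Apart from that coordinate, $y(c)$ has the form required in (B1). By (6) and (9), rule (B1) or (B2) gives a candidate that is at most $y(c)$ and is accepted into $V_{t+1}$.

Suppose instead that at least two coordinates are raised. Then $y=y(c')$ agrees with $(c',w)$ except possibly in one coordinate $l\in J$. Apply (A2) to the rectangle chosen in Step 2, its corner $w$ and this $l$. The point $p$ required by the rule exists, because the $l$th auxiliary point is eligible. Let $\hat y$ be the resulting candidate. By (10),
$$a(y,p)\ge\varepsilon\max_{e\ne l}(p_e-y_e)>0.$$
Only coordinate $l$ can attain $a(y,p)$, so $\hat y\leqq y\leqq n\mathbf 1$.

In particular, $p_l\le n$, so no other point of $\bar P^+$ has the same $l$th coordinate. By the choice of $p$ and by parity, $\langle\hat y\rangle$ exceeds every other point of $\bar P^+$ in some coordinate. Also $a(\hat y,p)=\varepsilon b(\hat y,p)$. Hence $\kappa(\hat y)=0$, and $\hat y$ is accepted into $V_0$.

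In both cases, an accepted candidate is at most $v^3\vee u$. All its coordinates are strictly decreased on acceptance, so $V$ contains a vector strictly below $v^3\vee u$. This contradicts the assumption that $v^3$ and $u$ are neighbors. □

**Theorem 2** *For $k\in\{4,5\}$, the set $V$ satisfies $|\Sigma(V)|\le m\cdot2^{O(\sqrt{\log m})}$.*

*Proof* Write each pair of neighbors as $\{u,v\}$, where $v$ exceeds $u$ in one or two coordinates. Fix $u$.

If $v$ exceeds $u$ only in coordinate $i$, then $v$ minimizes that coordinate among the vectors of $V$ lying below $u$ in all other coordinates. This gives at most five neighbors.

If $v$ exceeds $u$ exactly on a pair $I$, then $v_J<u_J$. For each of the at most ten pairs and at most $L$ generations, the vectors with this property form at most $L^3$ canonical subsets. By Lemma 6, each of these contains at most $D\beta$ such neighbors, including those outside the blocks.

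There are thus at most $|V|(5+10L^4D\beta)$ pairs of neighbors. Now use (1), Lemma 4, $L=O(\log m)$ and $h=O(\sqrt{\log m})$. □

We arrive at the main result.

**Theorem 3** *Let $k\in\{4,5\}$. For every inherently nondominated set $P\subset\mathbb R^k$ of $m\ge2$ outcomes and every box $B\supset P$, there is a $B$-maximal inherently nondominated Pareto front approximation of size at most*
$$m\cdot2^{O(\sqrt{\log m})}.$$
*It can be computed deterministically with $m\cdot2^{O(\sqrt{\log m})}$ operations.*

*Proof* Combine Lemma 4 with Theorems 1 and 2. □

Every approximation has at least $m$ vertices, so both bounds are optimal up to a factor $m^{o(1)}$.

## 6 Examples

The first example shows why new vertices must be allowed.

*Example 1* Let $P$ consist of $p^1=(0,4,0)$, $p^2=(4,0,0)$ and $p^3=(3,3,1)$. The midpoint of $p^1$ and $p^2$ dominates $p^3$. The body of any inherently nondominated approximation with vertices in $P$ is therefore contained in the two segments
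$$\{(3s,4-s,s):0\le s\le1\}\quad\text{and}\quad\{(4-s,3s,s):0\le s\le1\}.$$
The vector $(0,7/2,1)$ lies in every box containing $P$ and is comparable with no point of these segments. Hence no such approximation is $B$-maximal. This includes every subcomplex of a Delaunay triangulation of $P$.

The second example shows why the choice $V=\bar P$ does not suffice.

*Example 2* Let $P\subset\mathbb R^4$ consist of the vectors $(s,N+1-s,0,0)$ and $(0,0,s,N+1-s)$ for $s=1,\dots,N$. Take one vector of each kind. Every other vector of $P$ exceeds their coordinatewise maximum in some coordinate. Thus $\bar P$ has at least $N^2=m^2/4$ pairs of neighbors. The set $V$ of Section 5 has only $m^{1+o(1)}$.

## 7 The Case of Six or More Objectives

We now show that the restriction $k\le5$ is necessary. We use planar point sets with widely separated scales. They are in the spirit of the construction of Erdős and Szekeres (1935) and the stretched grids of Bukh *et al.* (2011). The notation of this section is independent of Section 5.

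Let $N=2^\lambda$ with an integer $\lambda\ge3$, and let $[N]=\{0,\dots,N-1\}$. Put $D_0=2$ and $D_e=12D_{e-1}^\lambda$ for $e=1,2,3$. For $a\in[N]$ with binary digits $a^{(0)},\dots,a^{(\lambda-1)}$, define
$$F_e(a)=\sum_la^{(l)}D_e^l,\qquad\Gamma_e(a)=(a,-F_e(a)).$$
The set $\Gamma_e([N])$ is inherently nondominated. Given indices $e_1<\dots<e_d$ and a tuple $a\in[N]^d$, write $\Gamma(a)=(\Gamma_{e_1}(a_1),\dots,\Gamma_{e_d}(a_d))$. A *dyadic box* is a product of dyadic intervals of $[N]$.

**Lemma 7** *Let $d\in\{1,2\}$ and $X\subset[N]^d$ with $|X|\ge\lambda^{2d}N^{d-1}$. There are a dyadic box $Q$ with $|Q|\ge|X|/\lambda^{2d}$ and a vector $z\in\operatorname{conv}\Gamma(X)$ such that*
$$z\geqq\Gamma(a)+(1-d/4)\mathbf 1\qquad\text{for all }a\in Q.$$

*Proof* Write $D=D_{e_d}$ and $F=F_{e_d}$. Let $x^0\in X$ have the smallest last entry, and call that entry $a_0$. For any other last entry $a$, let $\ell$ be the highest binary position in which it differs from $a_0$. Then $a$ has digit $1$ there. Let $\ell'<\ell$ be the next position in which $a$ has digit $1$.

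The pair $(\ell,\ell')$ is undefined for at most $\lambda+1\le\lambda^2/2$ values. These account for at most half of $X$. There are at most $\lambda^2/2$ pairs, so one pair is shared by a set $X'\subset X$ with $|X'|\ge|X|/\lambda^2$.

The last entries in $X'$ agree in all positions from $\ell$ upward. Let $c$ have these digits, followed by zeros. The last entries then lie in $[c+2^{\ell'},c+2^{\ell'+1})$. Let $Q_d$ be the adjacent dyadic interval $[c,c+2^{\ell'})$.

If $d=1$, put $Q=Q_d$ and take any $z'\in\Gamma(X')$. If $d=2$, the first entries in $X'$ take at least $|X'|/2^{\ell'}\ge\lambda^2$ values. Apply the case $d=1$ to these values. This gives a dyadic interval $Q_1$ and a vector $z'\in\operatorname{conv}\Gamma(X')$ whose first two coordinates are at least $\Gamma_{e_1}(a)+\frac34\mathbf 1$ for all $a\in Q_1$. Put $Q=Q_1\times Q_2$. In both cases, $|Q|\ge|X|/\lambda^{2d}$.

Define $z=(1-3/D)z'+(3/D)\Gamma(x^0)$. Every coordinate except the last changes by at most $3D_{e_d-1}^\lambda/D=1/4$ from $z'$ to $z$. The second last coordinate of $z'$ is at least $a+1$ for every $a\in Q_d$. It therefore remains to check the last coordinate.

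The last entries of $X'$ have $F$-values at most $F(c)+2D^{\ell-1}$, whereas $F(a_0)\le F(c)-D^\ell+2D^{\ell-1}$. Since $\ell\ge1$, we get
$$-z_{2d}\le F(c)+2D^{\ell-1}-3D^{\ell-1}\le F(a)-1\qquad\text{for all }a\in Q_d.\qquad\square$$

**Theorem 4** *Let $k\ge6$. For every sufficiently large $m$, there is an inherently nondominated set $P\subset\mathbb R^k$ of at most $m$ vectors such that, for every box $B\supset P$, every $B$-maximal approximation has $\Omega(m^{3/2}/\log^8m)$ polytopes.*

*Proof* We take $k=6$. For larger $k$, append zeros to all vectors below. Let $N$ be the largest power of two with $6N\le m$.

There is a set $E\subset[N]^2$ with $|E|\le N$ that meets every dyadic box having at least $4\lambda N$ points. Indeed, $N$ independent uniform points miss a given such box with probability at most $\exp(-4\lambda)$, and there are fewer than $4N^2<\exp(4\lambda)$ dyadic boxes. Let $E'=\{(N-1)\mathbf 1-a:a\in E\}$.

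View $\mathbb R^6$ as a product of three planes, and let $C=D_3^\lambda+1$. For each pair $e<f$ from $\{1,2,3\}$, we put two kinds of vectors into $P$.

- For $a\in E$, the *red* vector equals $(\Gamma_e(a_1),\Gamma_f(a_2))+\frac12\mathbf 1$ in planes $e,f$ and $(-C,-C)$ in the third plane.
- For $a\in E'$, the *blue* vector equals $(\Gamma_e(a_1),\Gamma_f(a_2))-\frac12\mathbf 1$ in planes $e,f$ and $(C,C)$ in the third plane.

Distinct vectors of the same color and the same pair are incomparable, because the sets $\Gamma_e([N])$ are inherently nondominated. Vectors of the same color and different pairs are incomparable because of the entries $\pm C$. These entries also prevent a blue vector from dominating a red one. Finally, any two pairs share an index $e$. A red vector dominating a blue one would give $\Gamma_e(a)+\mathbf 1\leqq\Gamma_e(a')$, which is impossible. Thus $P$ is inherently nondominated, and $|P|\le6N$.

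Let $\mathcal K$ be a $B$-maximal approximation. For $K\in\mathcal K$, define
$$X^-(K)=\{a\in[N]^3:\Gamma(a)\in K-\mathbb R^k_+\},\qquad X^+(K)=\{a\in[N]^3:\Gamma(a)\in K+\mathbb R^k_+\}.$$
All vectors $\Gamma(a)$ lie in $B$. By maximality, these sets cover $[N]^3$.

Suppose that the projection of $X^-(K)$ onto some pair of entries has at least $4\lambda^5N$ elements. By Lemma 7 and the choice of $E$, some vector of $\operatorname{conv}\Gamma(X^-(K))$ is at least a red vector in the corresponding two planes. It is strictly larger in the third plane. Since $K-\mathbb R^k_+$ is convex, that red vector dominates a point of $K$, which is a contradiction.

Hence all three projections of $X^-(K)$ have fewer than $4\lambda^5N$ elements. The same holds for $X^+(K)$ by the reflected argument with the blue vectors, because $\Gamma_e(a)+\Gamma_e(N-1-a)$ is constant.

By the inequality of Loomis and Whitney (1949), the squared size of a subset of $[N]^3$ is at most the product of the sizes of these three projections. Therefore $|X^\pm(K)|\le(4\lambda^5N)^{3/2}$, and
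$$|\mathcal K|\ge\frac{N^3}{2(4\lambda^5N)^{3/2}}=\frac{N^{3/2}}{16\lambda^{15/2}}.\qquad\square$$

Corollary 1 and Theorems 3 and 4 together give the threshold.

**Corollary 2** *For fixed $k\ge2$, a $B$-maximal approximation of size $m^{1+o(1)}$ exists for all $P$ and $B$ if and only if $k\le5$.*

## 8 Concluding Remarks on Decision Making with the Approximation

The complexes constructed here can be used in the surrogate problem of Hartikainen *et al.* (2011), which minimizes $(z_1,\dots,z_k)$ over $\operatorname{body}(\mathcal K)$. Every feasible vector of this problem is Pareto optimal in it. By maximality, every reference point in $B$ belongs to the approximation, dominates one of its vectors or is dominated by one. For up to five objectives, the surrogate needs only $m^{1+o(1)}$ polytopes.

The bounds are asymptotic, and the constants have not been optimized. The approximation resembles a slightly tilted staircase, so its local trade-offs should not be read as estimates of the true ones. It also bridges genuine gaps in the Pareto front. As with other surrogates, a preferred vector should be projected onto the actual front, for example with an achievement scalarizing function (Wierzbicki, 1986).

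For six and seven objectives, Theorem 4 and Corollary 1 place the exponent of the worst-case size between $3/2$ and $3$. Its exact value is not determined here. It also remains open whether the factor $2^{O(\sqrt{\log m})}$ in Theorem 3 can be made polylogarithmic.
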